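\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\he}{\widehat{e}}
\newcommand{\hth}{\widehat{\theta}_{AIPW}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\logit}{logit}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{An elementary proof of the central limit theorem for nonparametric augmented probability weighting with sparsity}
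\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For data with nonresponse and many covariates, He, Mao and Wang estimate a population mean by combining a kernel ridge regression on selected covariates with group lasso response probabilities. Their main theorem is a central limit theorem for this estimator. In this paper, we give a short and self-contained proof, which includes the selection consistency and the convergence rates of both fitted models. It uses second moments, convexity and one application of the scalar Bernstein inequality. It covers every smoothness index $r\in(1/2,1]$ and needs only four moments of the noise. Three conditions of the original statement must be corrected: the scale of the group lasso penalty, the constant in the bound on the covariates, and the distribution under which signal strength is compared with the threshold. We show by examples that the theorem is false if any one of these corrections is left out.
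\end{abstract}

\section{Introduction}

When a response is missing for part of a sample, its mean is often estimated by augmented inverse probability weighting (AIPW; \citealp{RRZ}). \citet{HMW}, referred to as HMW below, proposed a version for a diverging number of covariates. It selects covariates by the gradients of a kernel ridge regression, refits on the selected ones, and estimates the response probability by the logistic group lasso. Their Theorem~2 states that the estimator is asymptotically normal. The difficulty is that every step uses the same observations.

The proof in HMW rests on two external theories. Selection consistency and a uniform rate for the regression are adapted, with details omitted, from \citet{HWL}, whose analysis uses concentration inequalities for Hilbert--Schmidt operators. The rate for the response probability is quoted from \citet{MGB}, and belongs to the empirical process theory of penalized likelihood \citep{vdG}. The step that combines these rates is also incomplete. It takes a uniformly small factor out of sums whose terms have both signs, and it applies an out-of-sample error bound at the sample points.

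General results do not remove this work. Cross-fitting \citep{CCDDHNR} changes the estimator, and the approach of \citet{CSA} would require leave-one-out stability of both fitted models. The closest argument to ours is that of \citet[corrected version]{Farrell}, which reduces asymptotic normality to in-sample rates and a condition on one cross term. We use the same standard decomposition, and the same conditioning on the covariates and response indicators. Our other tools are also known. Controlling the imbalance of weights over a reproducing kernel Hilbert space (RKHS) is the idea of kernel balancing \citep{WC}, and the second moment bound we use for it is the one behind the Rademacher complexity of an RKHS ball \citep{BM}. The comparison of a ridge estimator with its population version follows \citet{SZ}. For the group lasso we use convex localization and an entrywise comparison of Gram matrices \citep{vdG,BvdG}, together with the curvature property of the logistic loss exploited by \citet{Bach}.

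In this paper, we show that elementary forms of these ideas suffice for the whole theorem. There are three simplifications. First, the normal equation splits the ridge error into a nonrandom function that is small in mean square and a random function that is small in RKHS norm. This one fact handles both the selection step and the reuse of the data. Second, we compare the empirical norms of the gradients rather than their squares. The triangle inequality then treats all noise covariates at once, so operator concentration and tail bounds for the noise disappear. Third, the response probabilities matter only at the sample points, where a Taylor expansion bounds their error. The error in the Gram matrix is absorbed by the penalty, so no empirical process or restricted eigenvalue argument is needed.

Section~\ref{sec:method} recalls the estimator. Section~\ref{sec:theory} states the assumptions, compares them with those of HMW, and gives the results. Section~\ref{sec:examples} contains the counterexamples, which play no part in the proof, and Section~\ref{sec:conclusion} concludes. The complete proof is in the Appendix.

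\section{Method}\label{sec:method}

Let $(\bx_i,y_i,\delta_i)$, $i=1,\ldots,n$, be independent copies of $(\bX,Y,\delta)$, where
\[
Y=f^*(\bX)+\epsilon,\qquad \E(\epsilon\mid\bX)=0,\qquad \Pr(\delta=1\mid \bX,Y)=\pi^*(\bX).
\]
The vector $\bX$ has law $\rho$ on a compact set $\cX\subset\mathbb{R}^p$, and $y_i$ is observed when $\delta_i=1$. Note that $\E(\epsilon\mid\bX,\delta)=0$. The target is $\theta^*=\E(Y)$.

Write $\Pn$ for the average over the sample, $\|g\|_n^2=\Pn g^2$, and $\|g\|_2^2=\E g(\bX)^2$. For vectors, $\|\cdot\|_2$ is the Euclidean norm. With $m=\sum_i\delta_i$ respondents, put $\|g\|_m^2=m^{-1}\sum_i\delta_ig(\bx_i)^2$. We ignore the event $m\in\{0,n\}$, whose probability will tend to zero. The estimator of HMW is
\begin{equation}\label{eq:aipw}
\hth=\Pn\{\widehat f_0+\hw(Y-\widehat f_0)\},\qquad \hw=\delta/\widehat\pi(\bX),
\end{equation}
with $\widehat f_0$ and $\widehat\pi$ defined next. The true weight is $w=\delta/\pi^*(\bX)$.

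\subsection{Estimation of $f^*(x)$}

For a bounded kernel $k$ with separable RKHS $\cH_k$, write $k_{\bx}=k(\bx,\cdot)$ and
\begin{equation}\label{eq:krr}
\widehat f_k=\argmin_{f\in\cH_k}\Big[\frac1m\sum_{i=1}^n\delta_i\{y_i-f(\bx_i)\}^2+\lambda\|f\|_k^2\Big].
\end{equation}
The first fit uses a kernel $K$ on all covariates. As in HMW, $K$ has the derivative reproducing property $\partial_lf(\bx)=\langle f,\partial_lK_{\bx}\rangle_K$ for $f\in\cH_K$, where $\partial_l=\partial/\partial x_l$ \citep{Zhou}. With $g_l^*=\partial_lf^*$, $\widehat g_l=\partial_l\widehat f_K$ and a threshold $v_m>0$, the active set and its estimate are
\[
\cA^*=\{l:\|g_l^*\|_2>0\},\qquad \widehat\cA=\{l:\|\widehat g_l\|_m^2>v_m\}.
\]
The function $\widehat f_0$ solves (\ref{eq:krr}) again, using only the covariates in $\widehat\cA$. Let $K_0$ be the kernel that this refit uses when $\widehat\cA=\cA^*$. Thus $K_0$ is nonrandom, and $\widehat f_0=\widehat f_{K_0}$ on that event.

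\subsection{Estimation of $\pi^*(x)$}

Put $\bZ=(1,\bX^\top)^\top$ and suppose that $\logit\pi^*(\bX)=\bZ^\top\bbeta^*$. The covariates form $G$ groups $\bX_g$ of sizes $\df_g$, with coefficients $\bbeta_g$. The fitted model is $\logit\widehat\pi(\bX)=\bZ^\top\widehat\bbeta$, where $\widehat\bbeta$ minimizes
\begin{equation}\label{eq:lasso}
Q(\bbeta)=\Pn\{\log(1+e^{\bZ^\top\bbeta})-\delta\bZ^\top\bbeta\}+\frac{\lambda_2}{n}\sum_{g=1}^G\df_g^{1/2}\|\bbeta_g\|_2 .
\end{equation}
This is the criterion of HMW divided by $n$. By strict convexity of the loss in the linear predictor, all minimizers give the same values $\widehat\pi(\bx_i)$.

\section{Theoretical Properties}\label{sec:theory}

The dimension, the kernels and the law of the data may change with $n$, while $r$, $\kappa$ and $c_{\min}$ below are fixed. Let $L_Kf=\E\{f(\bX)K_{\bX}\}$. Denote its positive eigenvalues by $\mu_j$ and the corresponding eigenfunctions, orthonormal in $\mathcal L^2(\rho)$, by $e_j=\mu_j^{-1}L_Ke_j\in\cH_K$. Then $L_K^rh=\sum_j\mu_j^r\langle h,e_j\rangle_2e_j$. We number the assumptions as in HMW.

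\medskip
\noindent\textbf{Assumption 1}: $f^*=L_K^rh$ for some $r\in(1/2,1]$ and $h\in\mathcal L^2(\rho)$, and $f^*\in\cH_{K_0}$. The quantities $\|f^*\|_K$, $\|f^*\|_{K_0}$ and $\E\epsilon^4$ are $O(1)$.

\smallskip
\noindent\textbf{Assumption 2}: $\|K_{\bx}\|_K\le\kappa_{1,p}$ and $\|\partial_lK_{\bx}\|_K\le\kappa_{2,p}$ for all $\bx$ and $l$, where the bounds $\kappa_{1,p}\ge1$ and $\kappa_{2,p}$ may diverge. Also, $\sup_{\bx}K_0(\bx,\bx)=O(1)$.

\smallskip
\noindent\textbf{Assumption 3}: $1\le|\cA^*|=O(1)$, $\min_{l\in\cA^*}s_l^2\ge2v_m$ with probability tending to one, and $a_n=\op(v_m^{1/2})$, where
\[
s_l=[\E\{g_l^*(\bX)^2\mid\delta=1\}]^{1/2},\quad a_n=\kappa_{2,p}(\kappa_{1,p}+\|h\|_2)n^{-\Theta},\quad \Theta=\frac{2r-1}{2(2r+1)}.
\]

\noindent\textbf{Assumption 4}: $\kappa<\pi^*<1-\kappa$ on $\cX$, for some $\kappa\in(0,1/2)$.

\smallskip
\noindent\textbf{Assumption 5}: All eigenvalues of $\Sigma=\E(\bZ\bZ^\top)$ are at least $c_{\min}>0$.

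\smallskip
\noindent\textbf{Assumption 6}: For every group, $\E(\bX_g\bX_g^\top)$ is the identity and $\|\bX_g\|_2^2\le nL_n^2$.

\smallskip
\noindent\textbf{Assumption 7}: $G\to\infty$ and $\log G=o(n^{1/3})$. Both $\max_g\df_g$ and $d=1+\sum_{g:\bbeta_g^*\ne0}\df_g$ are $O(1)$, and
\begin{equation}\label{eq:tuning}
5\sqrt{n\log G}\le\lambda_2=O(\sqrt{n\log G}),\qquad \frac{L_n\lambda_2}{\sqrt n}\le\frac{\kappa c_{\min}}{40d}.
\end{equation}

Theorem~2 of HMW takes $r=1$, a bounded active set, sub-Gaussian or sub-exponential noise, and $\log G=o(n^{1/3-2\zeta})$ for some $\zeta>0$, all of which are covered here. The bounds on the norms of $f^*$ and on $K_0$ spell out that the constants in their Theorem~1 stay bounded, as its final assertion requires. Assumption~5 includes the intercept, as it does in the proof of their Lemma~4. The following three points are corrections.

\begin{enumerate}
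\item[(a)] HMW take $\lambda_2\asymp\log G$. In (\ref{eq:tuning}) it is $\lambda_2^2/n$ that has this order, which is the usual scale for the lasso.
\item[(b)] Given (a), the second part of (\ref{eq:tuning}) is their condition $L_n^2=O(1/\log G)$ with a restriction on the constant. It holds automatically for large $n$ if $L_n^2=o(1/\log G)$, and in particular if the covariates are uniformly bounded.
\item[(c)] HMW compare $2v_m$ with $\|g_l^*\|_2^2$. We use $s_l^2$, because $\|\cdot\|_m$ averages over respondents only.
\end{enumerate}

The requirement $a_n=\op(v_m^{1/2})$ is met by the threshold of HMW, which is $v_m=0.5c_mc_{p,q}m^{-\Theta}(\log p)^{\xi_1}$ with $\xi_1>1$. Here $c_{p,q}$ is bounded away from zero, and the constant $c_m$, written out in Theorem~1 of \citet{HWL}, is at least $\kappa_{2,p}^2(\kappa_{1,p}+\|h\|_2)$. Hence $v_m\ge c\,\kappa_{2,p}a_n\log p$ for some $c>0$. The signal condition gives $v_m^{1/2}\le\kappa_{2,p}\|f^*\|_K$, so $a_n/v_m^{1/2}\le\|f^*\|_K/(c\log p)\to0$. Moreover, (c) excludes no distribution. Since $s_l^2\ge\kappa\|g_l^*\|_2^2$, their signal condition implies ours once the threshold is multiplied by $\kappa$, or its exponent is lowered to any number in $(1,\xi_1)$.

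The first lemma is the only fact about kernel ridge regression that we need.

\begin{lemma}\label{lem:ridge}
Let Assumptions 1, 2 and 4 hold and $\lambda=m^{-1/(2r+1)}$. Let $k$ be $K$ or $K_0$, and $\kappa_k=\sup_{\bx}\|k_{\bx}\|_k$. Then $\widehat f_k-f^*=b+u$, where $b\in\cH_k$ is nonrandom and
\[
\|b\|_2=O(n^{-1/6}),\qquad \|u\|_k=\Op(\kappa_kn^{-\Theta}),\qquad \|\delta u\|_n=\Op(\kappa_kn^{-1/4}).
\]
For $k=K$, we also have $\|b\|_K=O(\|h\|_2n^{-\Theta})$.
\end{lemma}

For $k=K$, Lemma~\ref{lem:ridge} bounds the errors of all $p$ gradients simultaneously. Sampling variation then has to be considered only for the boundedly many active covariates.

\begin{lemma}\label{lem:select}
If Assumptions 1--4 hold and $\lambda=m^{-1/(2r+1)}$, then $\Pr(\widehat\cA=\cA^*)\to1$.
\end{lemma}

The next lemma controls the weights at the sample points. The theorem uses nothing else about $\widehat\pi$, except that it is computed from the $(\bx_i,\delta_i)$ alone.

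\begin{lemma}\label{lem:weights}
If Assumptions 4--7 hold, then
\[
\max_i|\hw_i-w_i|=\Op(1),\qquad \|\hw-w\|_n=\Op\{(n^{-1}\log G)^{1/2}\}.
\]
\end{lemma}

These lemmas give the main theorem of HMW.

\begin{theorem}\label{thm:clt}
Let Assumptions 1--7 hold and $\lambda=m^{-1/(2r+1)}$, and put $\psi=f^*(\bX)+\delta\{Y-f^*(\bX)\}/\pi^*(\bX)$. Then $\hth=\Pn\psi+\op(n^{-1/2})$. If $\var(\psi)$ equals or converges to $\sigma^2$, then
\[
\sqrt n(\hth-\theta^*)\to\mathrm N(0,\sigma^2)\quad\text{in distribution}.
\]
\end{theorem}

\section{Counterexamples}\label{sec:examples}

This section shows that none of the corrections (a)--(c) can be omitted. In each example one of the three conditions is taken as printed in HMW, all other assumptions hold, and $\sqrt n(\hth-\theta^*)$ is not even bounded in probability.

Every covariate forms its own group, and $\cX$ is the convex hull of the support of $\bX$. A random sign is a uniform variable on $\{-1,1\}$. Let $X_1$ be a random sign and $Y=X_1+\epsilon$, with $\epsilon\sim\mathrm N(0,1)$ independent of $(\bX,\delta)$. Take $K(\bx,\bx')=\phi(x_1)\phi(x_1')$ for a polynomial with $\phi(\pm1)=\pm1$. The refit uses $K$ if $x_1$ is selected and the zero kernel otherwise. Then $f^*=\phi(x_1)=L_Kf^*$, so we take $r=1$, and $\theta^*=0$. The first fit is
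\[
\widehat f_K=\frac{1+(n/m)\Pn(\delta X_1\epsilon)}{1+\lambda}\,f^*=\{1+\op(1)\}f^* .
\]
Put $\he=\delta-\widehat\pi(\bX)$ and $\Delta=\Pn\{(\hw-1)X_1\}$. The optimality conditions for (\ref{eq:lasso}) give $\Pn\he=0$ and $|\Pn(\he X_j)|\le\lambda_2/n$, with equality if $\widehat\beta_j\ne0$.

In the first two examples, $\phi(t)=t$ and $p=n^3$. Then $g_1^*=1$ and the threshold of HMW tends to zero. With probability tending to one, $x_1$ is selected and
\[
\hth=\Pn X_1+\frac{\lambda\Delta}{1+\lambda}+\Pn\Big[\Big\{\hw-\frac{n\Delta}{m(1+\lambda)}\delta X_1\Big\}\epsilon\Big].
\]
The right side is normal given all $(\bx_i,\delta_i)$. If it is $\Op(n^{-1/2})$, so are its conditional mean and standard deviation. As $\sqrt n\lambda\to\infty$, this forces
\begin{equation}\label{eq:necessary}
\Delta=\op(1)\qquad\text{and}\qquad\|\hw\|_n=\Op(1).
\end{equation}

\subsection{The scale of the penalty}

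Let the covariates be independent random signs, $\logit\pi^*(\bx)=x_1$, and $0<\lambda_2=o(\sqrt n)$, which includes $\lambda_2\asymp\log G$. The $n\times n$ matrix $M=(\bx_i^\top\bx_{i'}/p)$ satisfies $\E\|M-I\|_F^2\le n^2/p\to0$ in Frobenius norm. The vector of residuals satisfies
\[
\he^{\,\top}M\he=\frac1p\sum_{j=1}^p\{n\Pn(\he X_j)\}^2\le\lambda_2^2,
\]
so $\|\he\|_n=\op(1)$. Since $\hw-\delta=\hw\he$, the second part of (\ref{eq:necessary}) would give $\Pn|\hw-\delta|=\op(1)$. Then $\Delta\to\E(\delta X_1)>0$ in probability, which contradicts the first part.

\subsection{The bound on the covariates}

Let $\lambda_2=5\sqrt{n\log G}$ and $B=\sqrt{n/\log G}$. Let $X_3,\ldots,X_p$ take each of the values $\pm B$ with probability $1/(2B^2)$ and be zero otherwise. Put $X_2=(U+X_3)/\sqrt2$, where $U$ is a random sign and $U,X_1,X_3,\ldots,X_p$ are independent. Take $\logit\pi^*(\bX)=\sqrt2X_2-X_3=U$. For large $n$, Assumptions 4--6 hold with $c_{\min}=1-2^{-1/2}$ and $L_n^2=1/\log G$.

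For $j\ge3$, the number of nonzero $x_{ij}$ is binomial with mean $\log G$. By the exponential Markov inequality, it reaches $5\log G$ with probability at most $G^{e-6}$. With probability tending to one, therefore, $n|\Pn(\he X_j)|<5B\log G=\lambda_2$ and $\widehat\beta_j=0$ for all $j\ge3$. As a function of the other three coefficients, $Q$ converges in probability to the logistic risk for the regressors $(1,X_1,U/\sqrt2)$, because $\Pn|X_3|$ and $\lambda_2/n$ tend to zero. By convexity, these coefficients converge in probability to $(0,0,\sqrt2)$. The number of respondents with $X_3=-B$ is binomial with mean $(\log G)/4\to\infty$. Thus, with probability tending to one, some weight exceeds $e^{B/2}$, and (\ref{eq:necessary}) fails.

\subsection{The signal strength}

Let the covariates be independent random signs, $\logit\pi^*(\bx)=2x_1$, $\lambda_2=5\sqrt{n\log G}$ and $\phi(t)=t+(1-t^2)/2$. Then $\|g_1^*\|_2^2=2$, whereas $s_1^2=4/(1+e^2)<1/2$. Choose $p$ so that the threshold of HMW tends to $0.9$ in probability. This gives $\log p=o(n^{1/6})$, and their signal condition holds. Nevertheless, with probability tending to one nothing is selected, and $\hth=\Pn X_1+\Delta+\Pn(\hw\epsilon)$.

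Minimize $Q$ over $(\beta_0,\beta_1)$ alone. The resulting residuals are independent of the other covariates. By Hoeffding's inequality, this fit satisfies all remaining optimality conditions, and so solves the full problem, with probability at least $1-2G^{1-25/2}$. Its slope is nonzero with probability tending to one, as $\delta$ and $X_1$ are correlated. Then $\Pn\he=0$ and $|\Pn(\he X_1)|=\lambda_2/n$. Writing $\widehat\pi_\pm$ for the two fitted probabilities and using $\hw-1=\he/\widehat\pi$, we obtain
\[
|\Delta|=\frac{\lambda_2}{2n}\Big(\frac1{\widehat\pi_+}+\frac1{\widehat\pi_-}\Big)\ge5\sqrt{\frac{\log G}{n}} .
\]
Since $\Pn(\hw\epsilon)$ is conditionally symmetric, $\sqrt n\hth$ is unbounded in probability.

\section{Conclusion}\label{sec:conclusion}

The central limit theorem of HMW, with three necessary corrections, follows from the normal equation of the ridge regression and a local expansion of the logistic likelihood. The estimator is unchanged, no sample splitting is used, and no rate or selection result is quoted. The same argument relaxes the requirements on the smoothness index, the noise and the threshold. We have not optimized the constants in (\ref{eq:tuning}).

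\appendix
\section{Proofs}

For a random element $V$ of a separable Hilbert space, expanding the square and using independence gives
\begin{equation}\label{eq:var}
\E\|\Pn V-\E V\|^2\le n^{-1}\E\|V\|^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
The function $\widehat f_k$ minimizes $\Pn\delta(Y-f)^2+\widehat\gamma\|f\|_k^2$, where $\widehat\gamma=m^{2r/(2r+1)}/n$. Define $\gamma$ in the same way with $\E m$ in place of $m$. As $m$ is binomial with mean at least $\kappa n$,
\[
\gamma\asymp n^{-1/(2r+1)},\qquad \widehat\gamma/\gamma=1+\Op(n^{-1/2}).
\]
Let $\bar f$ minimize $\E\delta(Y-f)^2+\gamma\|f\|_k^2$ over $\cH_k$. Put $b=\bar f-f^*$, $u=\widehat f_k-\bar f$ and $V=\delta\{\epsilon-b(\bX)\}k_{\bX}$. The normal equations of the two problems are
\begin{equation}\label{eq:normal}
\E V=\gamma\bar f,\qquad \Pn\{\delta u(\bX)k_{\bX}\}+\widehat\gamma u=\Pn V-\widehat\gamma\bar f=:T .
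\end{equation}

Take the inner product of the first equation with $b$. With $D^2=\|b\|_2^2+\gamma\|b\|_k^2$, this gives
\begin{equation}\label{eq:bias}
\kappa D^2\le\E(\delta b^2)+\gamma\|b\|_k^2=-\gamma\langle f^*,b\rangle_k .
\end{equation}
The right side is at most $\gamma^{1/2}\|f^*\|_kD$, so $\|b\|_2\le D=O(\gamma^{1/2})=O(n^{-1/6})$.

In particular $\E\|V\|_k^2=O(\kappa_k^2)$. Since $T=(\Pn V-\E V)+(1-\widehat\gamma/\gamma)\E V$, (\ref{eq:var}) yields $\|T\|_k=\Op(\kappa_kn^{-1/2})$. The inner product of the second equation in (\ref{eq:normal}) with $u$ gives $\|\delta u\|_n^2+\widehat\gamma\|u\|_k^2\le\|T\|_k\|u\|_k$. Hence
\[
\|u\|_k\le\|T\|_k/\widehat\gamma=\Op(\kappa_kn^{-\Theta}),\qquad \|\delta u\|_n\le\|T\|_k/\widehat\gamma^{1/2}=\Op(\kappa_kn^{-1/4}).
\]

Finally, let $k=K$ and $b_j=\langle b,e_j\rangle_2$. For $f\in\cH_K$ we have $\langle f,e_j\rangle_K=\langle f,e_j\rangle_2/\mu_j$, so the $\mu_j^{1/2}e_j$ are orthonormal in $\cH_K$. Using $(\gamma/\mu_j)^{2-2r}\le1+\gamma/\mu_j$ and Bessel's inequality in both spaces,
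\[
|\langle f^*,b\rangle_K|\le\|h\|_2\Big(\sum_j\mu_j^{2r-2}b_j^2\Big)^{1/2}\le\gamma^{r-1}\|h\|_2\Big\{\sum_j\Big(1+\frac{\gamma}{\mu_j}\Big)b_j^2\Big\}^{1/2}\le\gamma^{r-1}\|h\|_2D .
\]
By (\ref{eq:bias}), $\|b\|_K\le\gamma^{-1/2}D\le\gamma^{r-1/2}\|h\|_2/\kappa=O(\|h\|_2n^{-\Theta})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
By the triangle inequality, the derivative reproducing property and Lemma~\ref{lem:ridge},
\[
\max_{l\le p}\big|\|\widehat g_l\|_m-\|g_l^*\|_m\big|\le\kappa_{2,p}\|\widehat f_K-f^*\|_K=\Op(a_n).
\]
For $l\notin\cA^*$, $\|g_l^*\|_m=s_l=0$ almost surely. Given the response indicators, the covariates of the respondents are independent draws from the law of $\bX$ given $\delta=1$. So, for each of the boundedly many $l\in\cA^*$,
\[
\E\{(\|g_l^*\|_m-s_l)^2\mid m\}\le\frac{\var(\|g_l^*\|_m^2\mid m)}{s_l^2}\le\frac{\|g_l^*\|_\infty^2}{m}\le\frac{\kappa_{2,p}^2\|f^*\|_K^2}{m}=\Op(a_n^2).
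\]
Therefore $\max_l|\|\widehat g_l\|_m-s_l|=\Op(a_n)=\op(v_m^{1/2})$. The claim follows, since $s_l=0$ outside $\cA^*$ and $s_l\ge(2v_m)^{1/2}$ on $\cA^*$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Put $\tau=\lambda_2/n$ and $B=\sqrt nL_n\ge1$. Then $|Z_j|\le B$, $\E Z_j^2=1$ and $B\tau\le\kappa c_{\min}/(40d)\le1/80$. The $O(G^2)$ variables $(\delta-\pi^*)Z_j$ and $(Z_jZ_l-\Sigma_{jl})/B$ are centered, are bounded by $2B$, and have variance at most one. By Bernstein's inequality, the average of any one of them exceeds $\tau/2$ in absolute value with probability at most $2\exp\{-n\tau^2/(8+8B\tau/3)\}\le2G^{-25/9}$. Thus, with probability tending to one,
\begin{equation}\label{eq:event}
\max_j|\Pn(\delta-\pi^*)Z_j|\le\tau/2,\qquad \max_{j,l}|\Pn Z_jZ_l-\Sigma_{jl}|\le B\tau/2 .
\end{equation}
The rest of the argument is deterministic on this event.

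Let $\bt=\alpha(\widehat\bbeta-\bbeta^*)$, where $\alpha$ is the largest number in $[0,1]$ for which
\[
N:=|t_0|+\sum_g\df_g^{1/2}\|\bt_g\|_2\le1/B .
\]
By convexity, $Q(\bbeta^*+\bt)\le Q(\bbeta^*)$. Also $\|\bt\|_1\le N$, so $|\bZ^\top\bt|\le1$. The second derivative of $\eta\mapsto\log(1+e^\eta)$ is at least $\kappa/2$ at $\bZ^\top\bbeta^*$. Its logarithm is $1$-Lipschitz, so it is at least $\kappa/6$ within distance one of that point. By Taylor's formula and (\ref{eq:event}), moving from $\bbeta^*$ to $\bbeta^*+\bt$ changes the loss in (\ref{eq:lasso}) by at least
\[
-\frac{\tau N}2+\frac\kappa{12}\Pn(\bZ^\top\bt)^2\ge-\frac{\tau N}2+\frac\kappa{12}\Big(c_{\min}\|\bt\|_2^2-\frac{B\tau N^2}2\Big)\ge\frac{\kappa c_{\min}}{12}\|\bt\|_2^2-\frac{2\tau N}3 .
\]
The intercept and the groups with $\bbeta_g^*\ne0$ contribute at most $\sqrt d\|\bt\|_2$ to $N$. By the triangle inequality, the penalty therefore changes by at least $\tau(N-2\sqrt d\|\bt\|_2)$. The two changes have a nonpositive sum, so
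\[
\frac{\tau N}3\le2\tau\sqrt d\|\bt\|_2-\frac{\kappa c_{\min}}{12}\|\bt\|_2^2\le\frac{12d\tau^2}{\kappa c_{\min}} .
\]
Hence $N\le36d\tau/(\kappa c_{\min})<1/B$, which forces $\alpha=1$. It follows that
\[
|\hw-w|=\delta e^{-\bZ^\top\bbeta^*}|e^{-\bZ^\top\bt}-1|\le(2/\kappa)|\bZ^\top\bt|\le2/\kappa .
\]
Finally, $\|\bZ^\top\bt\|_n\le\|\bt\|_1\max_j\|Z_j\|_n\le2N=O(\tau)$ by (\ref{eq:event}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
By Lemma~\ref{lem:select}, replacing $\widehat f_0$ by $\widehat f_{K_0}$ in (\ref{eq:aipw}) changes the estimator only on an event of vanishing probability. Make this replacement, and write $\widehat f_{K_0}=f^*+b+u$ as in Lemma~\ref{lem:ridge}, with $k=K_0$ and $\kappa_k=O(1)$. Then
\[
\hth-\Pn\psi=\Pn(1-w)b+\Pn(1-w)u+\Pn(\hw-w)\epsilon-\Pn(\hw-w)(b+u).
\]
We show that each of the four terms is $\op(n^{-1/2})$.

Since $\E(1-w\mid\bX)=0$, $|1-w|\le1/\kappa$ and $b$ is nonrandom, the first term is $\Op(n^{-1/2}\|b\|_2)=\Op(n^{-2/3})$ by (\ref{eq:var}). For the second, the reproducing property and (\ref{eq:var}) give
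\[
|\Pn(1-w)u|\le\|\Pn(1-w)k_{\bX}\|_k\,\|u\|_k=\Op(n^{-1/2-\Theta}).
\]

Given all $(\bx_i,\delta_i)$, the weights are fixed and the $\epsilon_i$ are independent and centered, with variances $\nu(\bx_i)$, where $\nu(\bX)=\E(\epsilon^2\mid\bX)$. Note that $\E\nu^2\le\E\epsilon^4=O(1)$. By Lemma~\ref{lem:weights}, the conditional second moment of the third term is
\[
n^{-1}\Pn(\hw-w)^2\nu\le n^{-1}\max_i|\hw_i-w_i|\,\|\hw-w\|_n\|\nu\|_n=\op(n^{-1}),
\]
and the conditional Chebyshev inequality applies.

For the fourth term, $\hw-w$ vanishes when $\delta=0$, and $\E\|b\|_n^2=\|b\|_2^2$. By Lemmas~\ref{lem:ridge} and~\ref{lem:weights}, its absolute value is at most
\[
\|\hw-w\|_n(\|b\|_n+\|\delta u\|_n)=\Op\{(n^{-1}\log G)^{1/2}n^{-1/6}\}=\op(n^{-1/2}),
\]
because $\log G=o(n^{1/3})$.

Lastly, $\psi=f^*(\bX)+w\epsilon$ has mean $\theta^*$. Its fourth moment is $O(1)$, as $\|f^*\|_\infty\le\kappa_k\|f^*\|_k$ and $w\le1/\kappa$. Lyapunov's theorem, or Chebyshev's inequality if $\sigma=0$, gives $\sqrt n(\Pn\psi-\theta^*)\to\mathrm N(0,\sigma^2)$ in distribution, and Slutsky's theorem finishes the proof.
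\end{proof}

\end{document}
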